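# HOW MANY CRITERIA CAN A MIXED PARETO QUASI-OPTIMIZATION PROBLEM HAVE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed Pareto quasi-optimization problem couples a condition governed by a continuous constraint mapping with one governed by a constraint mapping with open lower sections. We work on compact convex sets, with jointly continuous objectives that satisfy the usual cone-convexity assumptions. We show that the two conditions tolerate different numbers of criteria. A solution exists if the first has countably many criteria and the second has fewer than $\operatorname{non}(\mathcal{SN})$, the least cardinality of a set of reals that is not of strong measure zero. Both bounds are sharp. For closed convex pointed cones in superreflexive spaces with the weak topology, they are necessary and sufficient for all such problems to be solvable. As a consequence, it is independent of ZFC whether every two-person continuous concave game on compact convex sets with $\aleph_1$ criteria has a Pareto equilibrium.

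**Key Words.** *Mixed Pareto quasi-optimization problems, strictly positive functionals, diagonally $C$-convex mappings, multicriteria games, strong measure zero.*

## 1 Introduction

Let $X,Z,Y_1,Y_2$ be real locally convex Hausdorff spaces, let $D\subset X$ and $K\subset Z$ be nonempty, and let $C_i\subset Y_i$ be closed convex pointed cones. The data are multivalued mappings $S,P:D\times K\to2^D$, $T:D\times K\to2^K$ and mappings $F_1:K\times K\times D\to Y_1$, $F_2:K\times D\times D\to Y_2$.

**Mixed Pareto quasi-optimization problem (MP).** Find $(\bar x,\bar y)\in D\times K$ with $\bar x\in S(\bar x,\bar y)$, $\bar y\in T(\bar x,\bar y)$ and
$$F_1(\bar y,\bar y,\bar x)-F_1(\bar y,v,\bar x)\notin C_1\setminus\{0\}\quad\text{for all }v\in T(\bar x,\bar y),\tag{1.1}$$
$$F_2(\bar y,\bar x,\bar x)-F_2(\bar y,\bar x,t)\notin C_2\setminus\{0\}\quad\text{for all }t\in P(\bar x,\bar y).\tag{1.2}$$

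Problems of this kind were introduced by Nguyen Thi Quynh Anh [1], with $T$ continuous and with $S,P$ having open lower sections. We take the objectives in the form used in [1, Section 4.1], with the joint continuity assumed there. Remark 3.2 discusses the additional mapping $Q$ of [1, Theorem 3.1].

In [1] each cone is assumed to carry a strictly positive continuous functional, which reduces the problem to a scalar one. The same device is used for games with vector payoffs [13, 14] and for vector equilibrium problems [7]. It extends to infinite families of utilities over compact metric spaces [5]. Results for general cones, such as [6], use monotonicity or an openness assumption instead.

The purpose of this paper is to find out how far from that assumption each half of (MP) can be taken. We count criteria by a cardinal $\kappa(C)$, the least number of positive continuous functionals needed to detect all nonzero elements of $C$. Under the compactness, continuity and convexity conditions of Theorem 3.1, problem (MP) has a solution whenever
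$$\kappa(C_1)\le\aleph_0\quad\text{and}\quad\kappa(C_2)<\operatorname{non}(\mathcal{SN}).$$
Neither bound can be improved (Examples 3.4 and 3.5). In superreflexive spaces with the weak topology, the bounds characterize the pairs of cones for which all these problems are solvable (Theorem 3.6).

The countable case is a routine scalarization. The main work is in Lemma 2.6, which goes beyond countably many criteria, and in Example 3.5, which shows that it stops at the right cardinal. We know of no earlier connection between Pareto solvability and strong measure zero.

## 2 Preliminaries

Let $C$ be a closed convex pointed cone in a locally convex Hausdorff space $Y$. We write
$$C'=\{\xi\in Y':\langle\xi,c\rangle\ge0\ \ \forall c\in C\},\qquad C'^+=\{\xi\in Y':\langle\xi,c\rangle>0\ \ \forall c\in C\setminus\{0\}\}.$$

**Definition 2.1.** A set $\Xi\subset C'$ *detects* $c\in C$ if $\langle\xi,c\rangle>0$ for some $\xi\in\Xi$. The *number of criteria* $\kappa(C)$ is the least cardinality of a set $\Xi\subset C'$ that detects every $c\in C\setminus\{0\}$.

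By the separation theorem, $C'$ itself is such a set. In a Banach space, $\kappa(C)\le\aleph_0$ if and only if $C'^+\ne\emptyset$. For uncountable $\Gamma$, the positive cones of $\mathbb R^\Gamma$ and of $\ell_r(\Gamma)$, $1<r<\infty$, have $\kappa(C)=|\Gamma|$.

The following notions are the single-valued cases of those in [1].

**Definition 2.2.**

1. $F:D\to Y$ is *$C$-continuous* if, for each $\bar x\in D$ and each neighborhood $V$ of $0$, we have $F(x)\in F(\bar x)+V+C$ for $x$ near $\bar x$.
2. $F$ is *$C$-convex* if $\alpha F(x_1)+(1-\alpha)F(x_2)-F(x)\in C$ whenever $x=\alpha x_1+(1-\alpha)x_2$ with $\alpha\in[0,1]$. It is *$C$-quasi-convex-like* if, for such $x$, we have $F(x_j)-F(x)\in C$ for some $j\in\{1,2\}$.
3. $F:D\times D\to Y$ is *diagonally $C$-convex* if $\sum_j\alpha_jF(x,t_j)-F(x,x)\in C$ for every convex combination $x=\sum_j\alpha_jt_j$. It is *diagonally $C$-quasi-convex-like* if, for such $x$, we have $F(x,t_j)-F(x,x)\in C$ for some $j$.
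4. A multivalued mapping $\Pi$ has *open lower sections* if every set $\Pi^{-1}(t)=\{w:t\in\Pi(w)\}$ is open.

If $F$ is both $C$-continuous and $(-C)$-continuous, then $\langle\xi,F\rangle$ is continuous for every $\xi\in C'$.

A set of reals has *strong measure zero* if, for every sequence $\varepsilon_n>0$, it can be covered by intervals of lengths $\varepsilon_n$. The least cardinality of a set without this property is denoted by $\operatorname{non}(\mathcal{SN})$. It lies between $\aleph_1$ and $2^{\aleph_0}$, and Martin's axiom implies that it equals $2^{\aleph_0}$; see [2]. We use it through the following theorem of Miller.

**Lemma 2.3** ([10]; see also [2, Chapter 8]). *The cardinal $\operatorname{non}(\mathcal{SN})$ is the least cardinality of a set $\Gamma$, contained in a product $\prod_{n\ge1}E_n$ of nonempty finite sets, with the following property: for every $\sigma\in\prod_nE_n$ there is $\gamma\in\Gamma$ such that $\gamma(n)=\sigma(n)$ for only finitely many $n$.*

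The next lemma follows by a standard grouping argument (compare [4, Lemma 3.15]).

**Lemma 2.4.** *Given positive integers $k_n$, there are nonempty finite sets $E_n$ and a set $\Gamma\subset\prod_nE_n$ of cardinality $\operatorname{non}(\mathcal{SN})$ with the following property. Whenever $J_n\subset E_n$ and $|J_n|\le k_n$ for all $n$, some $\gamma\in\Gamma$ satisfies $\gamma(n)\notin J_n$ for all $n$.*

**Proof.** Take $\Gamma_0\subset\prod_mE'_m$ of cardinality $\operatorname{non}(\mathcal{SN})$ as in Lemma 2.3. Adding a new element to each $E'_m$ preserves its property, so we may assume $|E'_m|\ge2$. Close $\Gamma_0$ under changes of finitely many coordinates. Its cardinality stays the same, and now every $\sigma$ differs from some member of $\Gamma_0$ at every coordinate.

Split the indices into consecutive blocks $N_n$ of length $k_n$. Put $E_n=\prod_{m\in N_n}E'_m$, and regard $\Gamma_0$ as a subset $\Gamma$ of $\prod_nE_n$. Given the sets $J_n$, choose $j_m\in E_n$ for $m\in N_n$ so that $J_n\subset\{j_m:m\in N_n\}$, and set $\sigma(m)=j_m(m)$. A member of $\Gamma_0$ that differs from $\sigma$ everywhere avoids every $J_n$. □

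**Lemma 2.5.** *Let $Y$ be a superreflexive Banach space and let $\lambda\le\kappa(C)$ be an uncountable cardinal. There are $r\in(1,2]$ and a bounded linear operator $\Phi:\ell_r(\lambda)\to Y$ that maps every unit vector $e_\alpha$ into $C\setminus\{0\}$.*

**Proof.** By Pisier's theorem [11], $Y$ has an equivalent norm for which
$$\|u+v\|^r+\|u-v\|^r\le2\|u\|^r+L\|v\|^r\qquad(u,v\in Y)$$
for some $r\in(1,2]$ and $L>0$. Since $Y$ is reflexive and $C$ is closed and pointed, $C'-C'$ is norm dense in $Y'$.

We choose unit vectors $c_\alpha\in C$, $\alpha<\lambda$, by recursion. The span $Y_\alpha$ of the earlier vectors has density less than $\lambda$, so it is normed by fewer than $\lambda$ functionals of norm at most one. These lie in the closed span of a set $\Xi\subset C'$ with $|\Xi|<\lambda$. Hence $\Xi$ fails to detect some unit vector $c_\alpha\in C$, and all the norming functionals vanish at $c_\alpha$.

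For $u\in Y_\alpha$ and $s\in\mathbb R$ it follows that $\|u-sc_\alpha\|\ge\|u\|$, and therefore $\|u+sc_\alpha\|^r\le\|u\|^r+L|s|^r$. By induction, $\|\sum s_\alpha c_\alpha\|^r\le L\sum|s_\alpha|^r$ for all finite sums. So $e_\alpha\mapsto c_\alpha$ extends to the required operator. □

Our main tool involves no convexity. It says that solvability of all finite scalarizations is enough for Pareto solvability, provided there are not too many criteria.

**Lemma 2.6.** *Let $W,R$ be nonempty compact Hausdorff spaces, and let $\Pi:W\to2^R$ have open lower sections. Let $\mathcal G$ be a nonempty family of fewer than $\operatorname{non}(\mathcal{SN})$ continuous real functions on $W\times R$. Suppose that for every finite nonnegative combination $h$ of members of $\mathcal G$ there is $w\in W$ with $h(w,t)\le0$ for all $t\in\Pi(w)$.*

*Then there is $\bar w\in W$ with the following property: if $t\in\Pi(\bar w)$ and $g(\bar w,t)\ge0$ for all $g\in\mathcal G$, then $g(\bar w,t)=0$ for all $g\in\mathcal G$.*

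**Proof.** After rescaling, we may assume $|g|\le1$ for all $g\in\mathcal G$. Let $\Lambda$ be the set of convex combinations of members of $\mathcal G$ with rational coefficients. Then $|\Lambda|<\operatorname{non}(\mathcal{SN})$.

For closed sets $W'\subset W$, $R'\subset R$ and a continuous function $h$, put
$$\Sigma(h;W',R')=\{w\in W':h(w,t)\le0\text{ for all }t\in\Pi(w)\cap R'\}.$$
This set is closed, because $\Pi$ has open lower sections. Call the pair $(W',R')$ *admissible* if

- (a) $\Sigma(h;W',R')\neq\emptyset$ for every $h\in\Lambda$;
- (b) whenever $w\in W'$, $t\in R$ and $h(w,t)\ge0$ for all $h\in\Lambda$, we have $t\in R'$.

The pair $(W,R)$ is admissible. The intersection $(W_*,R_*)$ of a chain of admissible pairs $(W_i,R_i)$ clearly satisfies (b). It also satisfies (a), since $\Sigma(h;W_*,R_*)$ is the intersection of the chain of nonempty compact sets $\Sigma(h;W_i,R_*)$. By Zorn's lemma there is a minimal admissible pair $(W_0,R_0)$.

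We claim that
$$h_0\ge0\ \text{ on }W_0\times R_0\quad\text{for every }h_0\in\Lambda.\tag{2.1}$$
Fix $h_0$, and assume $R_0\ne\emptyset$, as otherwise there is nothing to prove. Put $s_n=4^{-n^2}$ and $\varepsilon_n=s_n/(3n)$ for $n\ge1$. Then $\sum_ns_n<1$ and $\sum_{k>n}s_k\le\varepsilon_n$.

*Step 1. A sequence that imitates every member of $\Lambda$.* We construct finite sets $G_1\subset G_2\subset\cdots\subset\Lambda$, starting from $G_1=\{h_0\}$. Given $G_n$, use compactness to choose finite partitions $\mathcal U_n$ of $W_0$ and $\mathcal V_n$ of $R_0$ such that every $g\in G_n$ has oscillation at most $\varepsilon_n$ on each product of two cells.

The *$n$-th type* $\tau_n(h)$ of $h\in\Lambda$ is the set of pairs $(U,V)$, with $U\in\mathcal U_n$ and $V$ a union of cells of $\mathcal V_n$, such that
$$\text{for every }w\in U\text{ there is }t\in\Pi(w)\cap V\text{ with }h(w,t)>1/n.$$
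The set $E_n=\tau_n(\Lambda)$ is finite. Choose a finite set $G_{n+1}\subset\Lambda$ that contains $G_n$ and a representative of each type in $E_n$.

There are fewer than $\operatorname{non}(\mathcal{SN})$ sequences $(\tau_n(h))_n$. By Lemma 2.3, some $\sigma\in\prod_nE_n$ agrees with each of them infinitely often. Choose $h_n\in G_{n+1}$ of type $\sigma(n)$. Then
$$\text{for every }h\in\Lambda,\quad\tau_n(h)=\tau_n(h_n)\text{ for infinitely many }n.\tag{2.2}$$

*Step 2. A smaller pair.* The series $f=\sum_{n\ge1}s_nh_n$ converges uniformly. Its partial sums $f_m$ are positive multiples of members of $\Lambda$, so there are points $w_m\in\Sigma(f_m;W_0,R_0)$. Let $w^*$ be a cluster point of $(w_m)$.

If $t\in\Pi(w^*)\cap R_0$ and $f(w^*,t)>0$, then $t\in\Pi(w_m)$ and $f_m(w_m,t)>0$ for some large $m$, which is impossible. Thus
$$w^*\in\Sigma(f;W_0,R_0).\tag{2.3}$$
Let $G=\bigcup_nG_n$ and define the closed sets
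$$W_1=\{w\in W_0:g(w,t)=g(w^*,t)\ \ \forall g\in G,\ t\in R_0\},$$
$$R_1=\{t\in R_0:g(w^*,t)\ge0\ \ \forall g\in G\}.$$
The pair $(W_1,R_1)$ inherits (b) from $(W_0,R_0)$.

*Step 3. The pair $(W_1,R_1)$ satisfies (a).* Suppose that $\Sigma(h;W_1,R_1)=\emptyset$ for some $h\in\Lambda$. The open sets
$$O_n=\{w\in W:h(w,t)>1/n\text{ for some }t\in\Pi(w)\cap R_1\}$$
increase and cover $W_1$. The compact sets
$$L_n=\{w\in W_0:|g(w,t)-g(w^*,t)|\le\varepsilon_n\ \ \forall g\in G_n,\ t\in R_0\}$$
decrease to $W_1$. Hence $L_n\subset O_n$ for all large $n$. By (2.2), we can fix such an $n$ with $\tau_n(h)=\tau_n(h_n)$.

Let $U\in\mathcal U_n$ be the cell containing $w^*$, and let $V$ be the union of the cells of $\mathcal V_n$ that meet $R_1$. Since $U\subset L_n\subset O_n$, the pair $(U,V)$ belongs to $\tau_n(h)$, and so to $\tau_n(h_n)$. Thus there is $t\in\Pi(w^*)\cap V$ with $h_n(w^*,t)>1/n$.

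This $t$ shares a cell with a point of $R_1$, and $h_k\in G_n$ for $k<n$. Hence $h_k(w^*,t)\ge-\varepsilon_n$ for $k<n$. It follows that
$$f(w^*,t)>-\varepsilon_n+\frac{s_n}{n}-\sum_{k>n}s_k\ge\varepsilon_n>0,$$
which contradicts (2.3).

So $(W_1,R_1)$ is admissible, and by minimality it equals $(W_0,R_0)$. Since $h_0\in G$, this proves (2.1).

*Step 4. Conclusion.* For $g_1,\dots,g_m\in\mathcal G$, (2.1) gives
$$\emptyset\ne\Sigma\Big(\frac1m\sum_jg_j;W_0,R_0\Big)\subset\bigcap_j\Sigma(g_j;W_0,R_0).$$
By compactness, some $\bar w$ belongs to $\Sigma(g;W_0,R_0)$ for all $g\in\mathcal G$. If $t\in\Pi(\bar w)$ and $g(\bar w,t)\ge0$ for all $g$, then $t\in R_0$ by (b). Hence $g(\bar w,t)\le0$ for all $g$. □

## 3 Existence of solutions

**Theorem 3.1.** *Suppose that:*

*(i) $D$ and $K$ are compact and convex;*

*(ii) $S$ has nonempty convex values and open lower sections, $T$ is upper and lower semicontinuous with nonempty closed convex values, and the set $A=\{(x,y):x\in S(x,y),\ y\in T(x,y)\}$ is closed;*

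*(iii) $P$ has open lower sections, and $P(x,y)\subset S(x,y)$ for $(x,y)\in A$;*

*(iv) $F_i$ is $C_i$-continuous and $(-C_i)$-continuous, jointly in its variables, for $i=1,2$;*

*(v) each $F_1(y,\cdot,x)$ is $C_1$-convex or $C_1$-quasi-convex-like, and each $F_2(y,\cdot,\cdot)$ is diagonally $C_2$-convex or diagonally $C_2$-quasi-convex-like.*

*If $\kappa(C_1)\le\aleph_0$ and $\kappa(C_2)<\operatorname{non}(\mathcal{SN})$, then (MP) has a solution.*

**Proof.** Let $\xi_1,\xi_2,\ldots\in C_1'$ detect all of $C_1\setminus\{0\}$. Choose $\lambda_n>0$ so that $f_1=\sum_n\lambda_n\langle\xi_n,F_1\rangle$ converges uniformly. Then $f_1$ is continuous, and by (v) it is quasiconvex in its second variable.

Let $H(x,y)$ be the set of minimizers of $f_1(y,\cdot,x)$ on $T(x,y)$. By Berge's maximum theorem, $H$ is upper semicontinuous with nonempty compact values, and these values are convex. The set
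$$W=\{(x,y)\in A:y\in H(x,y)\}$$
is therefore compact. Each of its points satisfies (1.1), since a violation of (1.1) would strictly decrease $f_1$.

For $\xi\in C_2'$ and $w=(x,y)\in D\times K$, put
$$g_\xi(w,t)=\langle\xi,F_2(y,x,x)-F_2(y,x,t)\rangle.$$
We show that some $w\in W$ satisfies $g_\xi(w,t)\le0$ for all $t\in P(w)$. This is the scalar step of [1], which rests on a lemma of Sach and Tuan [12]. We include the argument in the form we need.

Put $M(w)=\{t\in S(w)\cap P(w):g_\xi(w,t)>0\}$. Both $M$ and $\operatorname{co}M$ have open lower sections, and (v) gives $x\notin\operatorname{co}M(x,y)$. Suppose that $M(w)\ne\emptyset$ for every $w\in W$. Define $N=\operatorname{co}M$ on $W$ and $N=S$ off $W$. Then $N\subset S$ has nonempty convex values, and the sets
$$N^{-1}(t)=(\operatorname{co}M)^{-1}(t)\cup(S^{-1}(t)\setminus W)$$
are open. As in [3], a partition of unity gives a continuous selection $s$ of $N$.

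By the Kakutani–Fan–Glicksberg theorem, the mapping $w\mapsto\{s(w)\}\times H(w)$ has a fixed point $(x,y)$. This point lies in $W$, so $x\in\operatorname{co}M(x,y)$, a contradiction. Hence $M(w)=\emptyset$ for some $w\in W$, and (iii) gives the assertion.

Now choose a nonempty set $\Xi\subset C_2'$ that detects all of $C_2\setminus\{0\}$, with $|\Xi|<\operatorname{non}(\mathcal{SN})$. Every nonnegative combination of the functions $g_\xi$, $\xi\in\Xi$, has the form $g_\eta$ with $\eta\in C_2'$. So Lemma 2.6 applies with $R=D$ and $\Pi=P|_W$, and yields a point $\bar w\in W$. If some $t\in P(\bar w)$ violated (1.2), the numbers $g_\xi(\bar w,t)$, $\xi\in\Xi$, would be nonnegative and not all zero. Thus $\bar w$ solves (MP). □

**Remark 3.2.** In [1, Theorem 3.1], the first argument of $F_2$ ranges over a set $Q(\bar x,t)$ instead of being $\bar y$. That version needs a further hypothesis, even for one criterion. Take $D=K=[-1,1]$, let all constraint mappings, including $Q$, be constantly $[-1,1]$, and put $F_1=0$ and $F_2(y,x,t)=yt$. For any $\bar x$ and $t\ne\bar x$, the choice $y=\operatorname{sgn}(\bar x-t)$ gives $F_2(y,\bar x,\bar x)>F_2(y,\bar x,t)$.

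**Remark 3.3.** The proof only requires us to detect those nonzero elements of $C_i$ that are differences of two values of $F_i$. For this it suffices to take functionals whose compositions with $F_i$ are uniformly dense in $\{\langle\xi,F_i\rangle:\xi\in C_i'\}$. So the condition on $C_2$ can be dropped if $D\times K$ has weight less than $\operatorname{non}(\mathcal{SN})$, and both conditions can be dropped if $D\times K$ is metrizable.

If $F_i$ is continuous into a metrizable space, these differences form a Lindelöf set, and countably many functionals again suffice. This is why weak topologies appear below.

In the next two examples $1<r<\infty$, and $\ell_r(\Gamma)$ carries its positive cone and its weak topology. On bounded sets this is the topology of coordinatewise convergence. We begin with the bound on $C_1$.

**Example 3.4.** Let $|\Gamma|=\aleph_1$. Put $D=\{0\}$, $S=P\equiv D$, $F_2=0$, and
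$$K=\{y\in\ell_r(\Gamma):y\ge0,\ \|y\|\le2\},\qquad T(y)=\Big\{v\in K:\sum_\gamma y_\gamma^{r-1}v_\gamma\le1\Big\},\qquad F_1(y,v,x)=-v.$$
The sum defining $T$ is a supremum of continuous functions of $(y,v)$. Thus $T$ has closed graph and is upper semicontinuous.

The finitely supported $v\in K$ with $\sum y_\gamma^{r-1}v_\gamma<1$ are dense in $T(y)$. Each of them belongs to $T(y')$ for all $y'$ near $y$, so $T$ is also lower semicontinuous. Conditions (i)–(v) follow.

If $y\in T(y)$, then $\|y\|\le1$. Since $y$ has countable support, $y_\gamma=0$ for some $\gamma$. Then $v=y+e_\gamma$ lies in $T(y)$, and $F_1(y,y,0)-F_1(y,v,0)=e_\gamma$. Hence (MP) has no solution.

Theorem 3.1 shows that no example this simple exists for the second half of the problem. The next one has constant constraints, and its objective is affine in the decision variable.

**Example 3.5.** Apply Lemma 2.4 with $k_n=\lceil2^{(n+1)r/(r-1)}\rceil$. We obtain a set $\Gamma$ of cardinality $\operatorname{non}(\mathcal{SN})$ in the compact metrizable space $\Omega=\prod_nE_n$. Let $B$ be the closed unit ball of $\ell_r(\Gamma)$.

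We construct a compact convex set $D$ and a continuous mapping $\Psi:D\times D\to\ell_r(\Gamma)$, affine in its second variable, such that
$$\text{for each }x\in D\text{ there are }t\in D,\ \gamma\in\Gamma,\ \varepsilon>0\text{ with }\Psi(x,t)-\Psi(x,x)=\varepsilon e_\gamma.\tag{3.1}$$
With $K=\{0\}$, $T\equiv K$, $S=P\equiv D$, $F_1=0$ and $F_2(y,x,t)=-\Psi(x,t)$, conditions (i)–(v) then hold and (MP) has no solution.

The idea is that the current state sets a price for raising each criterion. No purchase is profitable for the weights that support the state, yet some criterion is always free.

*Prices.* Let $I=\{(n,j):n\ge1,\ j\in E_n\}$. For $q\in[0,1]^I$ define $p_q\in C(\Omega)$ by
$$p_q(\omega)=\sum_{n\ge1}2^{-n}q_{n,\omega(n)}.$$
The mapping $q\mapsto p_q$ is continuous for the uniform norm. Let $\varphi(s)=\min\{1,\max\{0,s\}\}$. For $a\in B$ define $q(a)\in[0,1]^I$ by
$$q_{n,j}(a)=\sup\{\varphi(2^{n+1}|a_\gamma|^{r-1}-1):\gamma\in\Gamma,\ \gamma(n)=j\},$$
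where $\sup\emptyset=0$. Each $q_{n,j}$ is norm continuous on $B$.

If $2^{-m}<|a_\gamma|^{r-1}\le2^{1-m}$, then $q_{n,\gamma(n)}(a)=1$ for all $n\ge m$. Hence
$$p_{q(a)}(\gamma)\ge|a_\gamma|^{r-1}\quad\text{for all }\gamma\in\Gamma.\tag{3.2}$$
At most $k_n$ indices $\gamma$ satisfy $|a_\gamma|^{r-1}>2^{-n-1}$. So $J_n=\{j:q_{n,j}(a)>0\}$ has at most $k_n$ elements, and Lemma 2.4 gives
$$p_{q(a)}(\gamma)=0\quad\text{for some }\gamma\in\Gamma.\tag{3.3}$$

*The set $D$.* Let $D_1$ be the closed convex hull of $\{(a,q(a)):a\in B\}$ in the compact set $B\times[0,1]^I$. We claim that
$$(a,q)\in D_1\ \text{ and }\ \|a\|=1\quad\Longrightarrow\quad q=q(a).\tag{3.4}$$
Let $a^*=(|a_\gamma|^{r-1}\operatorname{sgn}a_\gamma)_\gamma$ be the norming functional of $a$. Fix $i\in I$ and $\varepsilon>0$. By uniform convexity there is $\delta>0$ such that $|q_i(a')-q_i(a)|\le\varepsilon$ whenever $a'\in B$ and $\langle a^*,a'\rangle>1-\delta$. Consequently the inequality
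$$|q'_i-q_i(a)|\le\varepsilon+\delta^{-1}(1-\langle a^*,a'\rangle)$$
holds at every point $(a',q')=(a',q(a'))$. It defines a closed convex set, so it holds throughout $D_1$. At $(a,q)$ it gives $|q_i-q_i(a)|\le\varepsilon$, which proves (3.4).

Let $D_2$ be the set of pairs $(z,\mu)$ in which $\mu$ is a nonnegative Borel measure on $\Omega$ of mass at most one, and $z\in B$ satisfies $0\le z_\gamma\le\mu(\{\gamma\})$ for all $\gamma\in\Gamma$. Give the measures the weak* topology. The functions $\mu\mapsto\mu(\{\gamma\})$ are upper semicontinuous, so $D_2$ is compact and convex. Put $D=D_1\times D_2$.

*The mapping $\Psi$.* For $x=(a,q,z,\mu)$ and $t=(a',q',z',\mu')$, let
$$\Psi(x,t)=a'+z'-\Big(\int_\Omega\big(p_q+\mu(\Omega)\big)\,d\mu'\Big)a.$$
This mapping is jointly continuous and affine in $t$.

*Proof of (3.1).* Fix $x$ and write $\Psi(x,x)=a+u$, where
$$u=z-\Big(\int_\Omega p_q\,d\mu+\mu(\Omega)^2\Big)a.$$
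Suppose first that $\|a+\theta u\|<1$ for some $\theta\in[0,1]$. Take any $\gamma$, and take $\varepsilon>0$ so small that $b=a+\theta u+\varepsilon e_\gamma$ lies in $B$. The point $t=(b,q(b),(1-\theta)z,(1-\theta)\mu)$ belongs to $D$, and
$$\Psi(x,t)=b+(1-\theta)u=\Psi(x,x)+\varepsilon e_\gamma.$$
With $\theta=0$, this settles the case $\|a\|<1$.

It also settles the case $\|a\|=1$, $\mu\ne0$. Indeed, (3.4) and (3.2) give
$$\langle a^*,u\rangle\le\sum_{\gamma\in\Gamma}p_q(\gamma)\mu(\{\gamma\})-\int_\Omega p_q\,d\mu-\mu(\Omega)^2<0.$$
Since $a^*$ is the derivative of the norm at $a$, we have $\|a+\theta u\|<1$ for small $\theta>0$.

Finally, let $\|a\|=1$ and $\mu=0$. Then $z=0$ and $\Psi(x,x)=a$. By (3.4) and (3.3), there is $\gamma\in\Gamma$ with $p_q(\gamma)=0$. The point $t=(a,q,e_\gamma,\delta_\gamma)$, where $\delta_\gamma$ is the Dirac measure, belongs to $D$ and gives $\Psi(x,t)=a+e_\gamma$. This proves (3.1).

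The two examples are universal among superreflexive spaces.

**Theorem 3.6.** *Let $Y_1,Y_2$ be superreflexive Banach spaces endowed with their weak topologies, and let $C_i\subset Y_i$ be closed convex pointed cones. The following are equivalent:*

*(a) every problem (MP) with these cones that satisfies (i)–(v) has a solution;*

*(b) $C_1'^+\ne\emptyset$ and $\kappa(C_2)<\operatorname{non}(\mathcal{SN})$.*

**Proof.** Theorem 3.1 shows that (b) implies (a).

If $C_1'^+=\emptyset$, then $\kappa(C_1)\ge\aleph_1$. Take $r$ and $\Phi$ from Lemma 2.5 with $\lambda=\aleph_1$, and replace $F_1$ by $\Phi F_1$ in Example 3.4. If $\kappa(C_2)\ge\operatorname{non}(\mathcal{SN})$, take $\lambda=\operatorname{non}(\mathcal{SN})$ and replace $F_2$ by $\Phi F_2$ in Example 3.5.

In either case the new objective is weakly continuous and affine in the decision variable, so (i)–(v) hold. Every point of $A$ admits an improvement by a positive multiple of some $\Phi e_\gamma\in C_i\setminus\{0\}$. Thus (a) fails. □

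## 4 Applications

### 4.1 Systems of Pareto optimization problems

A *concave game with at most $\lambda$ criteria* has finitely many players. Player $i$ has a nonempty compact convex strategy set $D_i$ in a locally convex Hausdorff space, and at most $\lambda$ continuous payoffs $u_{i,\gamma}:\prod_jD_j\to\mathbb R$, each concave in the $i$-th variable. A profile is a *Pareto equilibrium* if no player can, by deviating alone, raise one of their own payoffs without lowering another.

**Theorem 4.1.** *For a cardinal $\lambda\ge1$, the following are equivalent:*

*(a) $\lambda<\operatorname{non}(\mathcal{SN})$;*

*(b) every concave game with at most $\lambda$ criteria has a Pareto equilibrium;*

*(c) statement (b) holds for two-person games whose strategy sets are weakly compact convex subsets of a Hilbert space, taken with the weak topology.*

**Proof.** Assume (a). Put $W=R=\prod_jD_j$, $\Pi\equiv R$ and
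$$g_{i,\gamma}(x,t)=u_{i,\gamma}(t_i,x_{-i})-u_{i,\gamma}(x).$$
Every nonnegative combination of these functions is continuous, concave in $t$, and zero on the diagonal. Ky Fan's inequality [8] therefore gives the hypothesis of Lemma 2.6. Testing the conclusion of that lemma at $t=(t_i,\bar w_{-i})$ shows that $\bar w$ is a Pareto equilibrium. So (a) implies (b), and clearly (b) implies (c).

Suppose now that $\lambda\ge\operatorname{non}(\mathcal{SN})$, and take Example 3.5 with $r=2$. Enumerate $I$ as $(i_m)$, and choose a dense sequence $(\psi_m)$ in the unit ball of $C(\Omega)$. The mapping
$$(a,q,z,\mu)\mapsto\Big(a,\ (2^{-m}q_{i_m})_m,\ z,\ \Big(2^{-m}\int\psi_m\,d\mu\Big)_m\Big)$$
is an affine homeomorphism of $D$ onto a weakly compact convex subset of a Hilbert space of dimension $|\Gamma|$. Identify $D$ with its image.

Let the players choose $x\in D$ and $t\in D$. The first has payoffs $-|\langle e,x-t\rangle|$, where $e$ runs through an orthonormal basis. The second has payoffs $\Psi(x,t)_\gamma$, $\gamma\in\Gamma$. At a Pareto equilibrium the first player forces $x=t$, and then the second can improve by (3.1). So (c) fails. □

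**Corollary 4.2.** *If ZFC is consistent, it neither proves nor refutes that every two-person concave game with at most $\aleph_1$ criteria has a Pareto equilibrium.*

**Proof.** By Theorem 4.1, the statement is equivalent to $\operatorname{non}(\mathcal{SN})>\aleph_1$. This is false under the continuum hypothesis, and true under Martin's axiom together with $2^{\aleph_0}>\aleph_1$. Both assumptions are consistent with ZFC; see [9]. □

### 4.2 Mixed Pareto quasi-equilibrium problems

**Theorem 4.3.** *Assume (i)–(v), and suppose that $F_1(y,y,x)\in C_1$ and $F_2(y,x,x)\in C_2$ for all $(x,y)$. If $\kappa(C_1)\le\aleph_0$ and $\kappa(C_2)<\operatorname{non}(\mathcal{SN})$, then there is $(\bar x,\bar y)\in A$ such that*
$$F_1(\bar y,v,\bar x)\notin-C_1\setminus\{0\}\quad\text{for all }v\in T(\bar x,\bar y),$$
$$F_2(\bar y,\bar x,t)\notin-C_2\setminus\{0\}\quad\text{for all }t\in P(\bar x,\bar y).$$
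*For superreflexive spaces $Y_1,Y_2$ with their weak topologies, the two cardinal conditions are also necessary for all such problems to be solvable.*

**Proof.** Pointedness gives $C_i+(C_i\setminus\{0\})\subset C_i\setminus\{0\}$. So every solution of (MP) has the stated properties, and Theorem 3.1 applies.

For necessity, take the problems in the proof of Theorem 3.6, and subtract $F_1(y,y,x)$ from $F_1$ and $F_2(y,x,x)$ from $F_2$. This preserves (i)–(v), makes the diagonal values zero, and turns the displayed conditions into (1.1) and (1.2). □
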